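# The Optimal Generalization Error of Sigmoid Autoencoders: Matching Bounds in Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Venkatasubramanian et al. (2025) bound the generalization mean squared error (MSE) of a sigmoid autoencoder from below, using the data entropy $h$ and the decoder's Lipschitz constant $K$. Unless $K$ is very small, their bound is positive only when the latent dimension $l$ is below half the input dimension $d$. We prove a lower bound for every $l<d$ that also accounts for the hidden layers. Let $M$ and $N$ be the products of the hidden widths of the encoder and decoder. At fixed dimension and depth, the MSE is at least

$$
\left(\frac{e^{h}}{\min\{M^{d-l},\,N^{l},\,(1+K)^{l}\}}\right)^{2/(d-l)}
$$

up to logarithmic factors, and the weight bound enters only through those factors. An explicit autoencoder attains this rate simultaneously in $h$, $M$, $N$ and $K$. For symmetric architectures, the optimal exponent increases with $l$ until $l=d/2$ and is constant afterwards. We also obtain a positive bound that holds uniformly over all real weights.

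## 1 Introduction

An autoencoder passes a sample in $\mathbb R^d$ through $l<d$ real numbers and then tries to recover it. A real number can store arbitrarily many digits, so the bottleneck alone forces no positive error. Any lower bound must come from the limited ability of the encoder to write those digits, or of the decoder to read them.

Venkatasubramanian et al. (2025) measure this ability by the decoder's Lipschitz constant. Their bound decays like $K^{-2l/(d-2l)}$ when $l<d/2$. Covering and rate-distortion arguments, as in Lee & Raginsky (2019), give the better order $K^{-2l/(d-l)}$. Both rates are blind to the number of neurons and deteriorate polynomially as the weights grow.

The closest result that depends on architecture is due to Bailey & Telgarsky (2018). By counting affine pieces, they obtain matching bounds on how well a ReLU generator can fill a higher-dimensional cube. Their problem has no encoder. Zhang & Kileel (2023) bound covering numbers of polynomial and rational images. For sigmoid networks, Lezeau & Lotz (2026) bound tubes around decision boundaries. Their estimate is polynomial in the width for one hidden layer with rational weights, and exponential in general. Shevchenko et al. (2023) determine the limits of two-layer autoencoders on Gaussian data.

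In this paper we determine the optimal rate for sigmoid autoencoders of any fixed depth. The main new ingredient is an obstruction coming from the *encoder*: a rational encoder of degree $\Delta$ forces an error of order $\Delta^{-2}$ against every continuous decoder. We pair it with an explicit decoder obstruction. The order of the latter could also be derived from Zhang & Kileel (2023) and the rational approximations of Li et al. (2026). A construction then shows that, up to logarithms, these two obstructions and the Lipschitz constraint are the only ones.

**Motivation.** A lower bound can rule out an architecture before training only if it depends on that architecture. Ours involves every hidden width, and it identifies which half of the network limits the error.

## 2 Background

**Autoencoders.** Let $1\le l<d$ and $k=d-l$. The sample $X\in[0,1]^d$ has a density and finite differential entropy $h\le0$, measured in nats. A layer is an affine map followed coordinatewise by $\phi(t)=1/(1+e^{-t})$. The encoder $f$ has $L'$ layers, of widths $m_1,\dots,m_{L'}=l$. The decoder $g$ has $L$ layers, of widths $n_1,\dots,n_L=d$. All widths lie between $l$ and $w$. We write

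$$
M=\prod_{i<L'}m_i,\qquad N=\prod_{i<L}n_i,\qquad \mathcal E=\mathbb E\|X-g(f(X))\|^2 .
$$

The weight matrices have operator norm at most $B$, where $B\ge4$, and the biases are unrestricted. The decoder is $K$-Lipschitz on $[0,1]^l$. Constants $C_d\ge1$ depend only on $d$. Other constants depend only on $d,L,L'$.

**The Earlier Bound.** Theorem 3.5 of Venkatasubramanian et al. (2025) states that, for every noise variance $v\ge0$,

$$
\mathcal E\ge \frac{d\,e^{2h/d}}{2\pi e}\left(\frac{v}{\frac14+v}\right)^{l/d}-2K\sqrt{ldv}. \tag{1}
$$

**Form of Bound.** Our results are expressed through

$$
\Phi(V)=\frac{k}{2\pi e}\left(\frac{e^h}{V}\right)^{2/k},\qquad V_*=\min\{M^k,N^l,(1+K)^l\}.
$$

## 3 Lower Bound From Algebraic Degree

For a Borel map $\mathcal A:[0,1]^d\to\mathbb R^d$ and $s>0$, set

$$
Z_{\mathcal A}(s)=\int_{[0,1]^d}e^{-\pi\|x-\mathcal A(x)\|^2/s^2}\,dx .
$$

This is a smoothed volume of the inputs reconstructed to accuracy $s$. The usual argument for the Shannon lower bound converts it into an error estimate.

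**Lemma 3.1.** *If $V\ge1$ and $Z_{\mathcal A}(s)\le Vs^k$ for $0<s\le1$, then $\mathbb E\|X-\mathcal A(X)\|^2\ge\Phi(V)$.*

*Proof.* See Appendix A.1. □

We next replace the sigmoid by a rational function, following the strategy of Paturi & Saks (1994) and Telgarsky (2017). Approximations of this degree are known (Li et al., 2026, Lemma 4.5). To get explicit constants, we use the multipole idea of Lin et al. (2009).

**Lemma 3.2.** *For each integer $J\ge1$ there is a nonconstant rational function $r:\mathbb R\to(0,1)$ of degree at most $4J^2$ with the following property. Every $L$-layer sigmoid network as above is uniformly within $J2^{-J}wB^L$, on its input cube, of a network with the same widths and activation $r$.*

*Proof.* See Appendix A.2. □

The next two lemmas treat the two halves of the autoencoder separately.

**Lemma 3.3 (Decoder).** *Let $f:[0,1]^d\to[0,1]^l$ be any Borel map.*

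1. *If $g$ has widths $n_1,\dots,n_L$ and a nonconstant rational activation of degree at most $D$ without real poles, then $Z_{g\circ f}(s)\le s^k\prod_{i=1}^L(eDn_i/l)^l$.*
2. *If $g$ is any $K$-Lipschitz map, then $Z_{g\circ f}(s)\le s^k(K+s)^l$.*

*Proof.* See Appendix A.3. □

**Lemma 3.4 (Encoder).** *Let $g:\mathbb R^l\to\mathbb R^d$ be any continuous map.*

1. *If $f=(P_1,\dots,P_l)/Q$ for polynomials of degree at most $\Delta$, where $\Delta\ge1$ and $Q$ has no real zero, then $Z_{g\circ f}(s)\le C_d\Delta^ks^k$.*
2. *If $f$ is a sigmoid network with $L'$ layers, $S$ neurons and arbitrary real weights, then $Z_{g\circ f}(s)\le2^{S^2/2}(C_dL')^{S+k}s^k$.*

*Proof.* See Appendix A.4. □

The decoder's output is constant along each fiber of $f$. The proof removes the $k$ fiber directions one at a time. Each step gains a factor $s$ and adds one equation of degree $O(\Delta)$. Bézout's theorem is applied only at the end, to $k$ equations, which gives the exponent $k$.

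### 3.1 Lower Bound on the Sigmoid Autoencoder

**Theorem 3.5.** *Let $\Lambda=\log(wB)+|h|$. For every $l<d$, every sigmoid autoencoder satisfies*

$$
\mathcal E\ge\Lambda^{-C}\left(\frac{e^h}{V_*}\right)^{2/k}. \tag{2}
$$

*More precisely, the following hold for every integer $J\ge1$.*

*(a) For a sigmoid decoder and any Borel encoder into $[0,1]^l$,*

$$
\sqrt{\mathcal E}\ge\sqrt{\frac{k}{2\pi e}}\;e^{h/k}\prod_{i=1}^L\left(\frac{4eJ^2n_i}{l}\right)^{-l/k}-J2^{-J}wB^L .
$$

*(b) For a sigmoid encoder and any $K$-Lipschitz decoder,*

$$
\sqrt{\mathcal E}\ge\frac{e^{h/k}}{C_d(4J^2)^{L'}M}-KJ2^{-J}wB^{L'} .
$$

*(c) For any Borel encoder into $[0,1]^l$ and any $K$-Lipschitz decoder, $\mathcal E\ge\Phi((1+K)^l)$.*

*(d) For a sigmoid encoder with $S$ neurons and unrestricted weights, and any continuous decoder on $[0,1]^l$,*

$$
\mathcal E\ge\Phi\big(2^{S^2/2}(C_dL')^{S+k}\big)>0 .
$$

*Proof.* See Appendix A.5. □

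## 4 Properties of the Lower Bound

We first confirm that the earlier theorem is contained in our estimates.

**Proposition 4.1.** *Lemma 3.3(2) implies (1) for all $K$, all $v$ and all $l<d$.*

*Proof.* See Appendix B.1. □

**Attainability.** The rate in (2) is achieved with exactly the prescribed widths and depths.

**Theorem 4.2.** *Let $L,L'\ge2$ and $0<t\le1$. Suppose $X$ is supported in $[0,1]^l\times[0,t]^k$ and has density at most $\varrho$. Put $H=8MN\varrho$ and $\lambda=\log H$. Assume that every hidden width is at least $C\lambda^2$ and that $K\ge C\lambda^L$. Then there is a sigmoid autoencoder with these widths, weight norms at most $H^C$ and a $K$-Lipschitz decoder, for which*

$$
\mathcal E\le\lambda^C\,t^2\,V_*^{-2/k}.
$$

*Proof.* See Appendix B.2. □

For the uniform distribution on this box, $t^2=e^{2h/k}$ and $\varrho=e^{|h|}$, so $\lambda\le C\Lambda$. Every value $h\le0$ arises in this way. Under the hypotheses of Theorem 4.2, and for $B\ge H^C$, the bound (2) is therefore optimal up to a power of $\Lambda$.

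**Corollary 4.3.** *Fix a bounded density on $[0,1]^d$. Give the encoder and the decoder $b\ge1$ hidden layers of width $n$ each, and let $n^C\le B\le\exp(n^{o(1)})$. With no further constraint on $K$, as $n\to\infty$,*

$$
\inf\mathcal E=\begin{cases}n^{-2bl/(d-l)+o(1)},&l\le d/2,\\ n^{-2b+o(1)},&d/2\le l<d.\end{cases}
$$

*Proof.* Apply Theorems 3.5 and 4.2 with $t=1$, $M=N=n^b$ and $K=B^L$. Here $\Lambda=n^{o(1)}$. □

The error thus stays positive beyond $l=d/2$, where (1) ceases to be informative. What changes at that threshold is the limiting half of the network: the decoder below it, and the encoder above it.

## 5 Evaluation of Bound Parameters

Part (a) of Theorem 3.5 has no unspecified constant. Consider the decoder with widths $60\to422\to784$ used by Venkatasubramanian et al. (2025), and take uniform data, so that $h=0$. Their floating-point estimate corresponds to $B=10^{18}d$ and $K=(B/4)^2\approx3.84\times10^{40}$.

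Put $\rho=l/d$ and $\alpha=d/(2\pi e)$. Using $v/(\frac14+v)\le4v$ and maximizing over $v$ shows that the right side of (1) is at most

$$
(1-2\rho)\,\alpha\left(\frac{2\rho\alpha}{K\sqrt{ld}}\right)^{2\rho/(1-2\rho)} .
$$

| Lower bound on $\mathcal E$ | Value |
|---|---|
| Equation (1), best $v$ | below $10^{-6}$ |
| Theorem 3.5(c) | about $8\times10^{-6}$ |
| Theorem 3.5(a), $J=170$ | above $0.30$ |

## 6 Manifold Generalizations

Suppose $h=-\infty$, but some set $U$ of more than $l$ coordinates has finite entropy $h(X_U)$. Keep only the decoder outputs $g_U$. Then

$$
\mathcal E\ge\mathbb E\operatorname{dist}\big(X_U,g_U([0,1]^l)\big)^2,
$$

and the right side is the error of a Borel nearest-point encoder for $X_U$. Parts (a) and (c) therefore hold with $(d,h)$ replaced by $(|U|,h(X_U))$. The discarded coordinates need not be functions of $X_U$.

## 7 Limitations

The upper and lower bounds match at fixed dimension and depth, up to logarithmic factors, and the construction uses polynomially large weights. Sharpness in $h$ means that some distribution of each entropy attains the bound. Other distributions may be harder. The constant $C_d$ is not optimized, so (a) and (c) are the parts suited to numerical use. We do not claim that the weight-free bound (d) is sharp.

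## 8 Conclusion

The generalization MSE of a sigmoid autoencoder is limited by the smallest of $M^{d-l}$, $N^l$ and $(1+K)^l$. The resulting bound is positive for every bottleneck and is attained up to logarithmic factors. The encoder and decoder are balanced when $M^{d-l}$ and $N^l$ are comparable.

# Appendix

Appendix A proves the results of Section 3, and Appendix B proves those of Section 4.

## A Lower Bound From Algebraic Degree

### A.1 From Volume to Error

*Proof of Lemma 3.1.* Write $E=\mathbb E\|X-\mathcal A(X)\|^2$, which we may assume finite. The relative entropy of $X$ with respect to the density proportional to $e^{-\pi\|x-\mathcal A(x)\|^2/s^2}$ is nonnegative. Hence

$$
h\le\pi E/s^2+\log Z_{\mathcal A}(s). \tag{3}
$$

Since $Z_{\mathcal A}\le1\le V$, the hypothesis holds for all $s>0$. Letting $s\to0$ excludes $E=0$. Taking $s^2=2\pi E/k$ gives $h\le\log V+\frac k2\log(2\pi eE/k)$. □

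### A.2 Rational Approximation

*Proof of Lemma 3.2.* The partial fraction expansion of $\tanh$ gives

$$
\phi(t)=\frac12+\sum_{a\ge1\text{ odd}}\frac{2t}{t^2+\pi^2a^2}.
$$

For $2^j\le a<2^{j+1}$, put $c_j=\frac52\pi^24^j$ and $\rho_a(t)=(c_j-\pi^2a^2)/(t^2+c_j)$. Then $|\rho_a|\le3/5$. Define

$$
r(t)=\frac12+\sum_{a<2^J\text{ odd}}\frac{2t\,(1-\rho_a(t)^{2J})}{t^2+\pi^2a^2}.
$$

The factors $1-\rho_a^{2J}$ lie in $(0,1]$, so $r$ is nonconstant and takes values in $(0,1)$. Each summand equals $2t(t^2+c_j)^{-1}\sum_{i=0}^{2J-1}\rho_a^i$. Thus $\prod_{j=0}^{J-1}(t^2+c_j)^{2J}$ is a common denominator, and $\deg r\le4J^2$. Using $\sum_{a>2^J\text{ odd}}a^{-2}\le2^{-J-1}$, we get

$$
|r(t)-\phi(t)|\le2^{-J}\big(\tfrac12+|t|/\pi^2\big).
$$

On the unit cube, the linear part of any neuron has modulus at most $B\sqrt w$. Clip its bias to modulus at most $B\sqrt w+J$. If this changes the bias, the old and new preactivations have the same sign and modulus at least $J$, so the output changes by at most $e^{-J}$. Now replace $\phi$ by $r$. The total change in the neuron is at most

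$$
2^{-J}\big(\tfrac32+(2B\sqrt w+J)/\pi^2\big)\le J2^{-J}B\sqrt w .
$$

Each layer therefore changes by at most $J2^{-J}wB$ and still maps into a unit cube. The original layers are $B/4$-Lipschitz. Since $\sum_{i=0}^{L-1}(B/4)^i\le B^{L-1}$, the claim follows. □

### A.3 The Decoder

Let $W\subset\mathbb C^n$ be an irreducible algebraic variety of dimension $j$. For a set $I$ of $j$ coordinates, let $e_I$ be the number of points in a generic fiber of the projection $W\to\mathbb C^I$. Put $\nu(W)=\sum_Ie_I$. We use four classical facts (Chirka, 1989; Federer, 1969, §5.4.19; Heintz, 1983).

- **(F1)** The volume element of $W$ is the sum over $I$ of the pullbacks of Lebesgue measure on $\mathbb C^I$.
- **(F2)** The volume of $W\cap\{\|z\|\le R\}$, divided by that of a ball of radius $R$ in $\mathbb C^j$, tends to $\deg W$ as $R\to\infty$.
- **(F3)** $W$ is stationary: $\int_W\operatorname{div}_WY=0$ for every smooth compactly supported vector field $Y$. By (F2), this extends to fields that have Gaussian decay together with their derivatives.
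- **(F4)** The closure of an affine image of $W$ has degree at most $\deg W$. A finite intersection of $W$ with an affine subspace has at most $\deg W$ points.

The next lemma combines (F1) with the monotonicity formula, in the manner of Gromov (2003).

**Lemma A.1.** *We have $\deg W\le\nu(W)$. If $n=d$ and $j\le l$, then also*

$$
\int_{[0,1]^d}e^{-\pi\operatorname{dist}(x,W)^2/s^2}dx\le\nu(W)s^k .
$$

*Proof.* The case $j=0$ is immediate. Otherwise put $\gamma=e^{-\pi\|z\|^2/s^2}$ and $G_u(s)=s^{-2j}\int_Wu\gamma$. By (F1) and $\|z\|\ge\|z_I\|$, we have $G_1(s)\le\nu(W)$. By (F2), $G_1(s)\to\deg W$ as $s\to\infty$. This proves the first claim.

Let $u$ be the exponential of a real affine function, so that $u$ is positive and convex. Let $z^\top$ denote the tangential part of $z$. Applying (F3) to $u\gamma z$ and then to $\gamma\nabla u$ gives

$$
\int_W\Big(\frac{2\pi\|z^\top\|^2}{s^2}-2j\Big)u\gamma=\int_W\langle z^\top,\nabla u\rangle\gamma=\frac{s^2}{2\pi}\int_W\gamma\operatorname{tr}_W\nabla^2u\ge0 .
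$$

Since $\|z\|\ge\|z^\top\|$, it follows that $G_u'\ge0$. If the origin is a smooth point of $W$, then $G_u(s)\ge G_u(0^+)=u(0)$.

Fix $x$ and $s_0$, move the origin to any smooth point of $W$, and take $u(z)=\exp(\pi(2\operatorname{Re}\langle z,x\rangle-\|x\|^2)/s_0^2)$. Smooth points are dense in $W$, so the last inequality at $s=s_0$ yields

$$
e^{-\pi\operatorname{dist}(x,W)^2/s^2}\le s^{-2j}\int_We^{-\pi\|z-x\|^2/s^2}.
$$

Integrate over $x\in[0,1]^d$. The right side becomes $s^{-2j}\int_W\prod_i\chi(z_i)$, where $\chi(\zeta)=\int_0^1e^{-\pi|\zeta-t|^2/s^2}dt$. We have $\chi\le\min(1,s)$ and $\int_{\mathbb C}\chi=s^2$. By (F1), the result is at most $\nu(W)\min(1,s)^{d-j}\le\nu(W)s^k$. □

*Proof of Lemma 3.3.* For part 1, let $W_0=\mathbb C^l$. Let $U_i$ be the Zariski closure of the image of $W_{i-1}$ under the $i$th affine map. Let $W_i$ be the closure of the image of $U_i$ under the coordinatewise activation $r$. This is well defined because $U_i$ contains real points, which are not poles. Both varieties are irreducible. They have the same dimension $j\le l$, since $r$ is finite-to-one.

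Fix $I$ with $|I|=j$ and a generic $c\in\mathbb C^I$. Every point of $W_i$ over $c$ equals $r(u)$ for some $u\in U_i$. There are at most $D^j$ possibilities for $u_I$. By genericity each has a finite fiber in $U_i$, which has at most $\deg U_i\le\deg W_{i-1}$ points by (F4). As $j\le l\le n_i$,

$$
\deg W_i\le\nu(W_i)\le\binom{n_i}{j}D^j\deg W_{i-1}\le\Big(\frac{eDn_i}{l}\Big)^l\deg W_{i-1}.
$$

Iterate this inequality, and apply Lemma A.1 to $W_L$, which contains every $g(f(x))$.

For part 2, we use Mourtada (2023, Theorem 1.2 and Eq. (2.4)). It states that if nonempty sets $A,A'\subset\mathbb R^d$ admit a map $A\to A'$ that does not decrease distances, then

$$
\int_{\mathbb R^d}e^{-\pi\operatorname{dist}(x,A)^2/s^2}dx\le\int_{\mathbb R^d}e^{-\pi\operatorname{dist}(x,A')^2/s^2}dx .
$$

Choosing preimages and multiplying by $K$ gives such a map from $A=g([0,1]^l)$ to $A'=[0,K]^l\times\{0\}^k$. The right side then equals $(K+s)^ls^k$. □

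### A.4 The Encoder

The idea of controlling a fiber by the extrema of a Jacobian along it comes from the ridge-and-valley method of D'Acunto & Kurdyka (2006). Here it is iterated, one direction at a time.

We also need Khovanskii's theorem (Gabrielov & Vorobjov, 2004, Theorem 3.1). Suppose $a_1,\dots,a_S$ are analytic on $\mathbb R^k$, and each partial derivative of $a_i$ is a polynomial of degree at most $\Delta$ in $(x,a_1,\dots,a_i)$. Then $k$ polynomials of degree at most $\beta$ in $(x,a_1,\dots,a_S)$ have at most

$$
2^{S(S-1)/2}\beta^k(k\beta+k\Delta)^S \tag{4}
$$

nondegenerate common zeros.

*Proof of Lemma 3.4.* We prove both parts together. In part 1, *polynomial* has its usual meaning. In part 2, it means a polynomial in $x$ and the $S$ neuron outputs, and we set $\Delta=2L'$. Since $\phi'=\phi(1-\phi)$, these outputs, ordered by layer, satisfy the hypothesis of (4) on every affine $k$-plane. In both parts, differentiation raises degrees by at most $\Delta$. A *fraction* is a quotient of polynomials whose denominator does not vanish on the set in question.

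**Step 1: Localization.** For $|I|=l$, write $\delta_I=\det(\partial f/\partial x_I)$. Replace $f$ by $f+\epsilon(x_1,\dots,x_l)$, which raises degrees by at most one. The minor $\delta_{\{1,\dots,l\}}(0)$ is a monic polynomial in $\epsilon$, so it is nonzero for all small $\epsilon\ne0$. Also, $Z_{g\circ f}(s)$ is continuous in $\epsilon$ by dominated convergence. By analyticity, we may therefore assume that $Df$ has rank $l$ almost everywhere.

Up to a null set, the cube is then covered by the $2\binom dl$ open sets

$$
\Omega=\{x\in(0,1)^d:\ \pm2\delta_{I_0}>|\delta_I|\text{ for all }I\}.
$$

Fix one of them. Renumber the coordinates so that $I_0=\{k+1,\dots,d\}$, and put $\omega=1/|\delta_{I_0}|$.

For $0\le j\le k$ and polynomials $p=(p_{j+1},\dots,p_k)$, define

$$
F_j=(f,x_1,\dots,x_j),\qquad q=\det D(F_j,p),\qquad\mathcal T(p)=\{x\in\Omega:\ p=0,\ q\ne0\}.
$$

The set $\mathcal T(p)$ is an analytic manifold of dimension $l+j$, on which $F_j$ is a local diffeomorphism. Let $|dF_j|$ be the pullback of Lebesgue measure, and set

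$$
\mu_j(p)=\int_{\mathcal T(p)}\omega\,\Gamma_j\,|dF_j|,\qquad\Gamma_j=\prod_{i\le j}e^{-\pi(x_i-g_i(f(x)))^2/s^2}.
$$

For $j=k$, the tuple $p$ is empty, $\mathcal T(p)=\Omega$, and $\omega|dF_k|=dx$. So $\mu_k$ bounds the contribution of $\Omega$ to $Z_{g\circ f}(s)$.

**Step 2: Removing one direction.** Let $j\ge1$, and let the entries of $p$ have degree at most $\beta$, where $\beta\ge\Delta$. We claim that

$$
\mu_j(p)\le s\sup_{\deg p_j\le C_d\beta}\mu_{j-1}(p_j,p). \tag{5}
$$

Write $\Omega'=\Omega\cap\{q^2>0\}$ as $\{b_1>0,\dots,b_m>0\}$. Here $m\le C_d$, and the $b_i$ are fractions on $\mathbb R^d$ of degree at most $C_d\beta$. We arrange that the list starts with $b_1=b_2=\pm\delta_{I_0}$, which equals $1/\omega$ on $\Omega$. For $\eta>0$, define on $\Omega'$

$$
\psi=\omega\prod_{i=1}^m\frac{b_i}{b_i+\eta}.
$$

Then $0<\psi\le\omega$, and $\psi\uparrow\omega$ as $\eta\downarrow0$. Moreover $\psi\le\eta^{-2}\min_ib_i$, so $\{\psi\ge a\}$ is a compact subset of $\Omega'$ for every $a>0$.

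Fix a value $c$ of $F_{j-1}$. The set $\mathcal T(p)\cap\{F_{j-1}=c\}$ is an analytic curve, closed in $\Omega'$, with local coordinate $x_j$. Each component is therefore an open arc parametrized injectively by $x_j$. On such an arc $A$, both $g_j\circ f$ and $\Gamma_{j-1}$ are constant. The function $\psi$ tends to zero at both ends, so it is nonconstant and attains its maximum. Integrating the Gaussian factor gives

$$
\int_A\psi\,\Gamma_j\,dx_j\le s\,\Gamma_{j-1}\max_A\psi. \tag{6}
$$

By Cramer's rule, the derivative of $\psi$ along these arcs is

$$
\psi'=\det D(F_{j-1},\psi,p)/q .
$$

This is a fraction $P_*/Q_*$ on $\Omega'$, of degree at most $C_d\beta$, and it does not depend on $c$. Put $p^\tau=P_*-\tau Q_*$.

Let $t_0$ be the parameter of a maximizer on $A$. By analyticity, $\psi'(t)=(t_0-t)^av(t)$ near $t_0$, with $a\ge1$ an integer, $v$ analytic and $v(t_0)>0$. Hence, for every sufficiently small $\tau>0$, the arc contains a point with $\psi'=\tau$ and $\psi''\ne0$, and these points tend to the maximizer as $\tau\to0$. At such a point,

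$$
p^\tau=0,\qquad\det D(F_{j-1},p^\tau,p)=qQ_*\psi''\ne0,
$$

so the point belongs to $\mathcal T(p^\tau,p)$. Along a fixed sequence $\tau\downarrow0$, we conclude that

$$
\max_A\psi\le\liminf_{\tau\downarrow0}\sum_{x\in A\cap\mathcal T(p^\tau,p)}\omega(x).
$$

Insert this in (6), sum over the arcs, and integrate over $c$. Fatou's lemma gives

$$
\int_{\mathcal T(p)}\psi\,\Gamma_j|dF_j|\le s\liminf_{\tau\downarrow0}\mu_{j-1}(p^\tau,p).
$$

The degree bound on $p^\tau$ is independent of $\eta$ and $\tau$. Monotone convergence as $\eta\downarrow0$ now proves (5).

**Step 3: Counting.** Applying (5) $k$ times gives $\mu_k\le s^k\sup\mu_0(p)$, where the supremum is over $k$-tuples of degree at most $C_d\Delta$. We have $df_1\wedge\dots\wedge df_l=\sum_I\delta_I\,dx_I$, and $\omega|\delta_I|\le2$ on $\Omega$. Therefore

$$
\mu_0(p)\le2\sum_I\int_{\mathcal T(p)}|dx_I| .
$$

By the area formula, each integral is the average over $c\in(0,1)^I$ of the number of points of $\mathcal T(p)\cap\{x_I=c\}$ at which $x_I$ is a local coordinate system. These points are nondegenerate zeros of $p$ on the $k$-plane $\{x_I=c\}$.

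In part 1, Bézout's theorem bounds their number by $(C_d\Delta)^k$. In part 2, (4) bounds it by $2^{S^2/2}(C_dL')^{S+k}$. Summing over $I$ and over the sets $\Omega$ completes the proof. □

### A.5 The Sigmoid Autoencoder

*Proof of Theorem 3.5.* For (a), replace $g$ by its approximation from Lemma 3.2. Apply Lemmas 3.3(1) and 3.1 with $D=4J^2$, and then the triangle inequality in $L^2$. Part (c) follows from Lemmas 3.3(2) and 3.1.

For (b) and (d), extend $g$ to $\mathbb R^l$ by composing it with the projection onto the cube. Part (d) then follows from Lemmas 3.4(2) and 3.1.

For (b), replace $f$ by its approximation from Lemma 3.2. This moves the reconstruction by at most $KJ2^{-J}wB^{L'}$. Suppose the inputs to layer $i$ are written over a common denominator without real zeros, with all degrees at most $\Delta_0$. Each neuron is then a quotient of degree at most $4J^2\Delta_0$, again with a denominator without real zeros. Passing to a common denominator multiplies this degree by at most $m_i$. So Lemma 3.4(1) applies with $\Delta=(4J^2)^{L'}Ml$, and Lemma 3.1 gives (b).

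Finally, a sigmoid decoder is $B^L$-Lipschitz, so we may use $B^L$ in place of $K$ in (b). In both (a) and (b), the first term is then at least $J^{-C}e^{-C\Lambda}$, and the subtracted term is at most $J2^{-J}e^{C\Lambda}$. Take $J=\lceil C_0\Lambda\rceil$ with $C_0$ large, so that the subtracted term is at most half the first. Since $\Lambda>2$, constants can be absorbed into powers of $\Lambda$. We obtain

$$
\mathcal E\ge\Lambda^{-C}e^{2h/k}\max\{N^{-2l/k},M^{-2}\}.
$$

Together with (c), this is (2). □

## B Properties of the Lower Bound

### B.1 Recovering the Earlier Bound

*Proof of Proposition 4.1.* Put $\rho=l/d$ and $\tau=\sqrt{v/(\frac14+v)}$, so that $\tau\le\min(1,2\sqrt v)$. Let $F$ be the first term on the right of (1). Use Lemma 3.3(2) in (3) with $s^2=2\pi\mathcal E/d$. This gives

$$
\frac{d\,e^{2h/d}}{2\pi e}\le\mathcal E\,(1+K/s)^{2\rho}.
$$

Consequently,

$$
\sqrt F\le\sqrt{\mathcal E}\,(1+\tau K/s)^\rho\le\sqrt{\mathcal E}+\rho\tau K\sqrt{d/(2\pi)} .
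$$

If $F\le\mathcal E$, there is nothing to prove. Otherwise, since $F\le d/(2\pi e)$,

$$
F-\mathcal E\le2\sqrt F\big(\sqrt F-\sqrt{\mathcal E}\big)\le\frac{\tau Kl}{\pi\sqrt e}\le2K\sqrt{ldv}.\qquad\square
$$

### B.2 The Matching Construction

We use bit extraction (Bartlett et al., 1998), with gaps between code values as in Siegelmann & Sontag (1995). The image of the decoder fills the cube in a similar way to the generators of Bailey & Telgarsky (2018). Since every layer ends in a sigmoid, we first need an inexpensive inverse.

**Lemma B.1.** *Let $0<\eta\le\kappa\le1/4$. Some linear combination of $O(\log^2(1/\eta))$ sigmoid neurons, with weights $\eta^{-O(1)}$, approximates $\phi^{-1}$ within $\eta$ on $[\kappa,1-\kappa]$ and is $O(\kappa^{-1}\log(1/\eta))$-Lipschitz on $\mathbb R$.*

*Proof.* Frullani's integral gives $\phi^{-1}(x)=\int_{\mathbb R}\Psi(u)\,du$, where

$$
\Psi(u)=2\phi(xe^u)-2\phi((1-x)e^u).
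$$

For $x\in[\kappa,1-\kappa]$, the function $\Psi$ is analytic on $|\operatorname{Im}u|\le\pi/4$. There it satisfies

$$
|\Psi(u)|\le C\min\{e^{\operatorname{Re}u},\exp(-\kappa e^{\operatorname{Re}u}/2)\}.
$$

Suppose a function is analytic and decays uniformly in a strip of half-width $a$, and has $L^1$ norm at most $A$ on each horizontal line. Then the trapezoidal rule with step $\vartheta$ has error at most $2A/(e^{2\pi a/\vartheta}-1)$ (Trefethen & Weideman, 2014, Theorem 5.1). Here $A\le C/\kappa$, so a step $\vartheta=c/\log(1/\eta)$ gives error at most $\eta/2$.

Discard the nodes outside $c\eta\le e^u\le C\kappa^{-1}\log(1/\eta)$. This costs at most $\eta/2$ and leaves $O(\log^2(1/\eta))$ nodes. The Lipschitz constant in $x$ is at most $\sum\vartheta e^u=O(\kappa^{-1}\log(1/\eta))$. □

*Proof of Theorem 4.2.* Let $\eta=H^{-C_0}$, with $C_0$ sufficiently large. A bounded value can be carried through a layer by the single neuron $\iota(v)=4(\phi(\eta v)-\frac12)/\eta$. This map is 1-Lipschitz and satisfies $|\iota(v)-v|\le\eta^2|v|^3$.

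**Step 1: A digit reader.** Let $R_1,\dots,R_b$ be powers of two with product $R\le H$. Let $(\alpha,\beta)$ be $(0,1)$ or $(\frac14,\frac12)$, and let $H^{-4}\le\zeta\le\frac14$. Suppose $v_0,\dots,v_b\in[0,1]$ satisfy

$$
v_{i-1}=\frac{c_i+\alpha+\beta v_i}{R_i},\qquad c_i\in\{0,\dots,R_i-1\},\qquad\alpha+\beta v_i\in[\zeta,1-\zeta]. \tag{7}
$$

The reader receives $x=\Upsilon(v_0)$, where $\Upsilon$ is one of two maps:

- $\Upsilon=\phi$, with $\kappa=1/6$;
- $\Upsilon=\Upsilon_*$, defined by $\Upsilon_*(v)=\phi(3\lambda(2v-1))$, with $\kappa=\phi(-3\lambda)$.

In both cases, $\Upsilon([0,1])\subset[\kappa,1-\kappa]$ and $\Upsilon'\ge\kappa$ on $[0,1]$. Put $G=2\zeta^{-1}\log(1/\eta)$.

The first layer uses Lemma B.1 to obtain an estimate $\hat v_0$ within $\eta$ of $v_0$. It also contains the threshold neurons

$$
\phi\big(GR_1(x-\Upsilon(c/R_1))/\kappa\big),\qquad1\le c<R_1.
$$

Layer $i\ge2$ carries $\hat v_{i-1}$ by $\iota$ and contains the threshold neurons

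$$
\phi\big(G(R_i\hat v_{i-1}-c)\big),\qquad1\le c<R_i.
$$

By the margin in (7), each threshold neuron is within $\eta$ of $\mathbf 1[c_i\ge c]$, provided that $R_i|\hat v_{i-1}-v_{i-1}|\le\zeta/2$.

The integer $c_i$ and each of its bits are combinations of these indicators with coefficients in $\{-1,0,1\}$. Solving (7) for $v_i$ therefore gives an estimate $\hat v_i$ that is affine in the outputs of layer $i$, with

$$
|\hat v_i-v_i|\le2R_i\big(|\hat v_{i-1}-v_{i-1}|+C\eta\big).
$$

By induction this error is at most $CR_1\cdots R_i\eta$, so the proviso holds when $C_0$ is large.

Now consider a combination of the bits with coefficients in $[0,1]$ and bounded total, possibly drawn from several parallel readers. It can be accumulated with one more $\iota$-neuron per layer. After $b$ hidden layers, both $v_b$ and any such combination are affine functions of the last layer, up to an error $CR\eta$.

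When $\Upsilon=\phi$ and $\zeta=1/4$, we also need a Lipschitz bound. In this case $G=O(\lambda)$, and $\hat v_0$ is $O(\lambda)$-Lipschitz. The arguments of the threshold neurons in one layer are 1-separated, and the sum of $\phi'$ over a 1-separated set is bounded by an absolute constant. Any combination of these neurons with coefficients in $[-1,1]$ is thus $CGR_i$-Lipschitz in its scalar input. By induction, all outputs of the reader are $C\lambda^bR$-Lipschitz on $\mathbb R$.

**Step 2: Allocating bits.** Let $q$ be the largest integer such that

$$
q\le\sum_{i<L}\Big\lfloor\log_2\frac{n_i}{2d}\Big\rfloor\qquad\text{and}\qquad C_1\lambda^L2^q\le K,
$$

where $C_1$ is fixed in Step 4. The hypotheses give $q\ge0$. Set

$$
p=\min\Big\{\sum_{i<L'}\Big\lfloor\log_2\frac{m_i}{2d}\Big\rfloor,\ \Big\lfloor\frac{lq}k\Big\rfloor\Big\}.
$$

Then $kp\le lq$ and $\lambda^{-C}V_*^{1/k}\le2^p\le M$. Split $p=\sum p_i$ and $q=\sum q_i$ into nonnegative integers with $2^{p_i}\le m_i/(2d)$ and $2^{q_i}\le n_i/(2d)$.

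Put $u_j=\Upsilon_*^{-1}(x_j)$. Call $x$ *good* if every $u_j$ lies in $[0,1]$ and is at distance at least $H^{-4}$ from $2^{-p}\mathbb Z$. Since $\Upsilon_*'\le3\lambda/2$, the remaining inputs have probability at most

$$
C\varrho\,(H^{-3}+\lambda2^pH^{-4})\le CH^{-2}.
$$

**Step 3: The encoder.** For each $j>l$, run a reader on $x_j$ with $\Upsilon=\Upsilon_*$, $(\alpha,\beta)=(0,1)$, $\zeta=H^{-4}$ and $R_i=2^{p_i}$. On good inputs (7) holds, so the readers extract the first $p$ bits of each $u_j$ in $L'-1$ hidden layers. Obtain $u_1,\dots,u_l$ from Lemma B.1 and carry them along.

Pad the $kp$ bits with zeros and divide them into $l$ groups of $q$ bits. Read group $a$ as integers $c_i<2^{q_i}$, for $1\le i<L$. Define $v_0^{(a)}$ by (7), using $R_i=2^{q_i}$, $(\alpha,\beta)=(\frac14,\frac12)$ and $v_{L-1}=u_a$. The margin $\zeta=1/4$ then holds automatically.

The number $v_0^{(a)}\in[0,1]$ is affine in the bits and $u_a$, with nonnegative coefficients of total at most one. The latent layer can therefore output $\phi(v_0^{(a)})$ up to an error $CM\eta$.

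**Step 4: The decoder.** Run a reader with $\Upsilon=\phi$ on each latent coordinate. On the exact code, $L-1$ hidden layers recover $u_1,\dots,u_l$ and the $p$-bit truncations $\bar u_j$ for $j>l$, up to $CN\eta$. The output layer applies $\Upsilon_*$ to these values.

By Step 1, the decoder is $C_1\lambda^L2^q$-Lipschitz for a suitable $C_1$. It is therefore $K$-Lipschitz. Replacing the exact code by the encoder's output changes the reconstruction by at most $C\lambda^LMN\eta\le C/H$.

In both networks, the threshold neurons occupy at most half of each hidden layer, and only $O(\lambda^2)$ other neurons are needed. Unused neurons receive zero weights. All weights, and hence all operator norms, are at most $H^C$.

**Step 5: The error.** On good inputs, the first $l$ coordinates are recovered within $C/H$. For $j>l$, the output is within $C/H$ of $\Upsilon_*(\bar u_j)$. Since $\phi'\le\phi$,

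$$
0\le x_j-\Upsilon_*(\bar u_j)\le6\lambda2^{-p}x_j\le6\lambda2^{-p}t .
$$

On all other inputs, the squared error is at most $d$. Thus $\mathcal E\le C(\lambda^2t^24^{-p}+H^{-2})$.

Finally, $\varrho\ge t^{-k}\ge1/t$, so $1/H\le t/M\le t2^{-p}$. The lower bound on $2^p$ from Step 2 now gives $\mathcal E\le\lambda^Ct^2V_*^{-2/k}$. □
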